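# A Resisting Oracle Approach to the Parallel Complexity of Deterministic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much a deterministic method for convex programming can gain by evaluating the objective, with all of its derivatives, at many points in each iteration. For smooth 1-Lipschitz convex functions on the Euclidean unit ball of $\Re^n$, with $n$ large and the accuracy $\epsilon$ below an absolute constant, we prove that $e^{\sqrt n}$ points per iteration gain at most a constant factor. The worst-case number of iterations has order $\min\{\epsilon^{-2},\,n\ln(2+1/(n\epsilon^2))\}$, as it does with one point. On the cube, with $K$ points per iteration, $\ln(2Kn)\le cn$ and $\epsilon\le 1/8$, at least $cn\ln(1/\epsilon)/\ln(2Kn)$ iterations are needed, where $c>0$ is an absolute constant. This proves, for deterministic methods, Nemirovski's 1994 conjecture on parallel convex optimization. Earlier lower bounds grew with the dimension like $n^{1/3}$ or $n^{1/2}$. Our bounds hold even if the optimal value is known. For $\epsilon\ge e^{-\sqrt n/5}$ the bound on the ball also covers Newton methods with exact line search, such as the Iri-Imai method. The bounds do not extend to general randomized methods.

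**Keywords:** Constrained Convex Optimization, Parallel Complexity, Resisting Oracle, Iri-Imai's Algorithm.

## 1 Introduction

We are concerned with the convex program

$$
\begin{array}{lll}
(P) & \text{minimize} & f(x)\\
& \text{subject to} & g_i(x)\le 0,\ i=1,\ldots,m,\\
& & x\in\Re^n,
\end{array}
$$

where $f,g_1,\ldots,g_m$ are smooth convex functions. Its optimal value is denoted by $\theta^*$.

For linear data, Iri and Imai [10] solve (P) by applying Newton's method, with an exact line search, to a multiplicative barrier function. Sturm and Zhang [19] give a variant that needs $O(\sqrt mL)$ steps, where $L$ is the input length. Zhang [21] proves a bound of $O(m\ln\frac1\epsilon)$ steps for nonlinear data that are harmonically convex. Lam, Li and Zhang [11] work without that condition and replace knowledge of $\theta^*$ by a sequence of estimates. On quadratic test problems they observe about 30 to 40 Newton steps in total, almost regardless of size, and they leave non-quadratic problems untested.

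This raises a general question. Can a deterministic method solve every smooth convex program in far fewer than $n\ln\frac1\epsilon$ iterations, which is the cost of the center of gravity method, if each iteration is made powerful enough? An iteration might use higher derivatives, search several lines exactly, and treat many estimates of $\theta^*$ at once. The classical lower bounds of Nemirovski and Yudin [16] charge for every evaluation point, so they do not answer this.

A suitable model was introduced by Nemirovski [15]. The method submits $K$ points in each round, and only the rounds are counted. On the cube he proved a lower bound of order $(n/\ln(2Kn))^{1/3}\ln\frac1\epsilon$. He conjectured that $n\ln\frac1\epsilon$ is the right order up to logarithmic factors; see also [4, 6]. Balkanski and Singer [1] and Diakonikolas and Guzmán [6] extended his technique to randomized methods and other geometries. On the Euclidean ball, Bubeck, Jiang, Lee, Li and Sidford [3] showed that polynomially many points per round cannot improve on the subgradient method during the first $\sqrt n$ rounds, up to logarithms. To our knowledge, no stronger bounds were known for deterministic methods.

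Randomized methods can do better than sequential ones. Up to logarithms, random smoothing [7] leads to $n^{1/3}\epsilon^{-2/3}$ rounds both on the ball [3] and on the cube [5]. At fixed accuracy on the cube, any improvement of Nemirovski's exponent must therefore use determinism.

We prove two main results, for objectives that are 1-Lipschitz in the norm whose unit ball is the feasible set.

* On the cube, if $\ln(2Kn)\le cn$ and $\epsilon\le1/8$, a deterministic method needs at least $cn\ln\frac1\epsilon/\ln(2Kn)$ rounds (Theorem 2.4). So the exponent $1/3$ of [15] can be replaced by $1$.
* On the Euclidean ball even the factor $\ln(2Kn)$ disappears. If $n$ is large, $\epsilon\le c$ and $K\le e^{\sqrt n}$, the deterministic parallel complexity equals the sequential complexity up to an absolute constant (Theorems 3.4 and 3.5).

Together with [3, 5], these results show that randomization gives a polynomial reduction in the number of rounds.

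The framework of a resisting oracle with nested restarts is that of [16], and the use of small decreasing offsets is from [15]. Local smoothing of hard instances is used in [9], and the idea of screening a hard function by further linear pieces appears in [3]. The new ingredient is the choice of these pieces. We keep a pool of linear functions, equipped with a probability measure. Each query receives the small *cap* of the pool on which its value is highest, and that cap is then withdrawn, so no later piece can change the answer. By concentration of measure, one *pivot* lies close to all $K$ caps of a round. The whole round can then be answered by pieces that are almost equal.

Section 2 develops the approach and treats the cube. Section 3 extends it to Gaussian pools and obtains the exact order on the ball. Section 4 gives consequences for the Iri-Imai method and other methods, and concludes.

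## 2 The resisting oracle approach

### 2.1 Formulation and properties

The letters $c$ and $C$ denote positive absolute constants, which may differ between statements. The Euclidean norm is $|\cdot|$.

**Assumption 1** The feasible set $G$ of (P) is the unit ball of a norm $\|\cdot\|$, and the constraints are known to the method.

**Assumption 2** The function $f:\Re^n\to\Re$ is convex, infinitely differentiable, and 1-Lipschitz with respect to $\|\cdot\|$.

A *deterministic $K$-parallel method* works in rounds. In each round it chooses at most $K$ points of $\Re^n$, as an arbitrary function of the earlier answers. For each point the oracle returns the germ of $f$ there, which includes the value and all derivatives. After the last round the method outputs a point $\hat x\in G$. Computation is not charged.

Let $N(G,K,\epsilon)$ be the least number of rounds in which such a method guarantees $f(\hat x)\le\theta^*+\epsilon$ for every $f$ satisfying Assumption 2. Our lower bounds come from the following object.

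A *resisting strategy of length $T$ and depth $\delta\in(0,1]$* is a rule that receives nonempty batches $X_1,\ldots,X_T\subset\Re^n$, of at most $K$ points each, one batch at a time. On receiving $X_t$ it assigns to each $x\in X_t$ a convex 1-Lipschitz function $\phi_{t,x}$, called a *piece*. After the last batch it names a point $x^*\in G$. Whatever the batches are, it must ensure for all $t$ and all $x\in X_t$ that

$$\phi_{s,y}(x)\le\phi_{t,x}(x)\quad\text{whenever } s>t,\ y\in X_s,\tag{1}$$

$$\phi_{t,x}(x)\ge0,\qquad \phi_{t,x}(x^*)\le-\delta.\tag{2}$$

A strategy also serves for any smaller depth and, by adding dummy batches at the end, for any smaller length.

**Lemma 2.1** *Suppose that a resisting strategy of length $T$ and depth $\delta$ exists, and let $\rho:=\delta/(16T)$. Consider a deterministic $K$-parallel method with fewer than $T$ rounds.*

**(a)** *There is an $f$ satisfying Assumption 2 for which $\theta^*=-\frac78\delta$ and $f(\hat x)>\theta^*+\delta/2$. This remains true if the method is told $\theta^*$, if it may output an infeasible point, and if the oracle reveals $f$ on the whole ball of radius $\rho$ about each query.*

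**(b)** *If the norm is Euclidean, the same holds for some convex $f$ whose gradient is $\rho^{-1}$-Lipschitz.*

**Proof.** We may assume that the method uses exactly $T-1$ nonempty batches. We pass them to the strategy as they arrive, followed by $X_T:=\{\hat x\}$. Let

$$F_t:=\max\Big\{-\tfrac78\delta,\ \max_{s\le t,\ y\in X_s}(\phi_{s,y}-4s\rho)\Big\}.$$

Let $f_t$ be the convolution of $F_t$ with a fixed $C^\infty$ probability density supported in $\rho G$. We answer round $t$ according to $f_t$, and put $f:=f_T$. This function satisfies Assumption 2.

Take $x\in X_t$, $s>t$ and $y\in X_s$. By (1) and the Lipschitz property, $\phi_{s,y}-\phi_{t,x}\le4\rho$ within distance $2\rho$ of $x$. Hence $F_T=F_t$ there, and $f=f_t$ within distance $\rho$ of $x$. All answers are therefore correct for $f$. Since the method is deterministic, it outputs $\hat x$ when run on $f$.

We have $F_T\ge-\frac78\delta$ everywhere, and by (2) equality holds within distance $\rho$ of $x^*$. Thus $\theta^*=-\frac78\delta$, a number fixed in advance. By (2) again,

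$$f(\hat x)\ge F_T(\hat x)-\rho\ge-4T\rho-\rho\ge-\tfrac5{16}\delta .$$

This proves (a).

For (b), use the Moreau envelope $f_t(x):=\min_y\{F_t(y)+|y-x|^2/(2\rho)\}$ instead. It is convex, has a $\rho^{-1}$-Lipschitz gradient, and lies between $F_t-\rho/2$ and $F_t$. The minimizing $y$ is within distance $\rho$ of $x$, so the argument above applies unchanged. □

Strategies can be run one after another.

**Lemma 2.2** *If there are resisting strategies of lengths $T,T'$ and depths $\delta,\delta'$, then there is one of length $T+T'$ and depth $\delta^2\delta'/64$. In particular, for every integer $j\ge1$ there is one of length $jT$ and depth $(\delta^2/64)^{j-1}\delta$.*

**Proof.** Run the first strategy, replacing each piece $\phi$ by $\max\{\phi,\|\cdot\|-2\}$. This preserves (1) and (2), and now

$$\phi_{t,x}(x)\ge\max\{0,\|x\|-2\}.\tag{3}$$

Let $x^*$ be the final point, and put $h:=\delta/4$ and $z:=(1-h)x^*$. The set $z+hG$ lies in $G$ and within distance $2h$ of $x^*$. All pieces chosen so far are therefore at most $-2h$ on it.

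For each later query $x$, pass $(x-z)/h$ to the second strategy. Convert each of its pieces $\phi'$ into

$$\tilde\phi(y):=-h+\tfrac14h^2\,\phi'\big((y-z)/h\big),$$

and convert its final point $x'$ into $\tilde x:=z+hx'$. Each $\tilde\phi$ is $(h/4)$-Lipschitz, is at least $-h$ at its own query, and satisfies $\tilde\phi(\tilde x)\le-h-h^2\delta'/4$. Consequently, for every $y$,

$$\tilde\phi(y)\le-h+\tfrac h4(\|y\|+1)\le\max\{0,\|y\|-2\}.$$

By (3), condition (1) holds between the two parts as well as within each.

Finally, add the constant $h$ to all pieces of both parts. Then (2) holds at $\tilde x$ with depth $h^2\delta'/4=\delta^2\delta'/64$. The last assertion follows by induction, with the composite strategy placed second. □

### 2.2 The resisting oracle on the cube

Let $G=[-1,1]^n$, and put

$$B:=\lceil100\ln(8K^2n)\rceil,\qquad T:=\lfloor n/(100B)\rfloor .$$

We assume $T\ge1$ and set $\eta:=1/(4KT)$.

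Let $\Omega$ be the set of words $\omega=((s_1,j_1),\ldots,(s_B,j_B))$ with $s_i=\pm1$ and $j_i\in\{1,\ldots,n\}$, and let $\mu$ be the uniform measure on $\Omega$. Each word defines a linear function

$$\ell_\omega(x):=\frac1B\sum_{i=1}^Bs_ix_{j_i},$$

which is 1-Lipschitz in the maximum norm.

Write $d_H$ for the Hamming distance between words. The bounded differences inequality (see [12]), applied to both tails of $d_H(\cdot,A)$, gives

$$\mu(A)\,\mu\{\omega\mid d_H(\omega,A)\ge r\}\le e^{-r^2/B}\tag{4}$$

for every nonempty $A\subseteq\Omega$ and $r>0$.

**Algorithm RC (Resisting Strategy on the Cube)**

The input is the sequence of batches. The output consists of the pieces and the point $x^*$.

**Step 0.** Set the pool $\mathcal P:=\Omega$, and set $U:=\emptyset$, $x^*:=0$, $t:=1$.

**Step 1.** *Caps.* Receive $X_t$. For each $x\in X_t$, let $C_x$ consist of the $\lceil\eta|\Omega|\rceil$ words of $\mathcal P$ with the largest values $\ell_\omega(x)$. Ties are broken arbitrarily, and the caps of one round may overlap.

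**Step 2.** *Pivot.* Call position $i$ of a word *fresh* if $j_i\notin U\cup\{j_1,\ldots,j_{i-1}\}$. Choose a word $\omega^t$ with at least $0.9B$ fresh positions such that $d_H(\omega^t,C_x)<0.1B$ for all $x\in X_t$.

**Step 3.** *Pieces.* For each $x\in X_t$ choose $\omega(x)\in C_x$ with $d_H(\omega^t,\omega(x))<0.1B$, and set $\phi_{t,x}:=\ell_{\omega(x)}$.

**Step 4.** *Updating Rule.* Remove all caps $C_x$, $x\in X_t$, from $\mathcal P$. For every position $i$ of $\omega^t$ that was fresh in Step 2, set $x^*_{j_i}:=-s_i$ and add $j_i$ to $U$. If $t=T$, stop. Otherwise set $t:=t+1$ and go to **Step 1**.

**Proposition 2.3** *Algorithm RC is well defined and is a resisting strategy of length $T$ and depth $1/2$.*

**Proof.** Since $\eta|\Omega|\ge1$, each cap has measure between $\eta$ and $2\eta$. By symmetry, $\mu\{\omega\mid\ell_\omega(x)\ge0\}\ge1/2$ for every $x$. The caps removed before any round have total measure at most $2\eta K(T-1)\le\frac12-2\eta$. Hence Step 1 can be executed, and $\ell_\omega(x)\ge0$ on $C_x$. This gives the first half of (2).

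Draw a word at random from $\mu$. Each position fails to be fresh with probability at most $TB/n\le1/100$. By Markov's inequality, more than $0.1B$ positions fail with probability at most $1/10$. By (4), the word has distance at least $0.1B$ from some cap with probability at most

$$Ke^{-B/100}/\eta\le\frac{4K^2T}{8K^2n}\le\frac12 .$$

So a pivot exists.

Let $x\in X_t$. A word chosen after round $t$ belonged to the pool in round $t$ and is not in $C_x$. Its value at $x$ is therefore at most that of any word in $C_x$. This is (1).

Each coordinate of $x^*$ is assigned at most once. The word $\omega(x)$ agrees with $\omega^t$ in at least $0.8B$ fresh positions, and each of these contributes $-1/B$ to $\ell_{\omega(x)}(x^*)$. Every other position contributes at most $1/B$. Hence $\phi_{t,x}(x^*)\le-0.6$. □

**Theorem 2.4** *There is an absolute constant $c>0$ such that, whenever $\ln(2Kn)\le cn$ and $0<\epsilon\le1/8$,*

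$$N([-1,1]^n,K,\epsilon)\ \ge\ c\,\frac{n\ln(1/\epsilon)}{\ln(2Kn)} .$$

**Proof.** If $c$ is small enough, then $T\ge1$, and so $T\ge n/(C\ln(2Kn))$. Let $j:=1+\lfloor\log_{256}(1/(4\epsilon))\rfloor$, so that $j\ge\frac13\log_{256}(1/\epsilon)$. Proposition 2.3 and Lemma 2.2 give a strategy of length $jT$ and depth $256^{1-j}/2\ge2\epsilon$. By Lemma 2.1, at least $jT$ rounds are needed. □

The class in [15] consists of the convex functions that map the cube into $[0,1]$. Our hard functions vary by at most 2 on the cube and have a known minimum. After rescaling, Theorem 2.4 thus applies to that class for $\epsilon\le1/16$.

## 3 Extensions

Algorithm RC gives away about $\ln(Kn)$ coordinates of $x^*$ in each round. To remove this factor, we keep a convex set of candidates for $x^*$ and let each round reduce its measure by a constant factor only. In this section $G$ is the Euclidean unit ball.

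### 3.1 The Gaussian measure

Let $\gamma$ be the standard Gaussian measure on $\Re^n$, and let $Z$ be a standard normal variable. For a closed convex set $V$ with $\gamma(V)>0$, let $\pi_V$ be $\gamma$ conditioned on $V$, and let $b(V)\in V$ be the mean of $\pi_V$. We use four known facts.

**(G1)** For Borel $A$ and $r>0$, we have $\gamma(A)\,\gamma\{g\mid\operatorname{dist}(g,A)\ge r\}\le e^{-r^2/4}$. Also $\gamma\{|g|>2\sqrt n\}\le e^{-n/2}$. See [12].

**(G2)** If $A$ and $A'$ are closed, convex and symmetric about the origin, then $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$. This is Royen's theorem [18].

**(G3)** A Gaussian measure with identity covariance and any mean, conditioned on a convex set of positive measure, has covariance at most $I$. This follows from the Brascamp-Lieb inequality [2].

**(G4)** If centered Gaussian vectors $Y,Y'$ satisfy $\mathbb E(Y_i-Y_j)^2\le\mathbb E(Y'_i-Y'_j)^2$ for all $i,j$, then $\mathbb E\max_iY_i\le\mathbb E\max_iY'_i$. This is the Sudakov-Fernique inequality; see [20].

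**Lemma 3.1** *Let $V$ be closed and convex with $\gamma(V)>0$, and let $b=b(V)$.*

**(a)** *If $|s|\le r$ and $u,r>0$, then $\pi_V\{\xi\mid s^{\mathrm T}(\xi-b)>u\}\le e^{-u^2/(2r^2)}$.*

**(b)** *If $V'\subseteq V$ is closed and convex with $\gamma(V')>0$, then $|b(V')-b|^2\le2\ln(\gamma(V)/\gamma(V'))$.*

**(c)** *Let $n\ge10$, $\gamma(V)\ge e^{-n/100}$, $\sigma\ge1$ and $\beta=e^{-144\sigma^2}$. The vectors $g$ satisfying*

$$\pi_V\{\xi\mid g^{\mathrm T}(\xi-b)\le-6\sigma\sqrt n\}\ge\beta$$

*form a set of Gaussian measure at least $\beta$.*

**(d)** *Let $b_0=0,b_1,\ldots,b_t$ be vectors with $|b_i-b_j|^2\le A|i-j|$, and let $u\ge4\sqrt{At}$. Then $\gamma\{p\mid\max_i|p^{\mathrm T}b_i|\le u\}\ge1/2$.*

**Proof.** The function $s\mapsto\ln\int e^{s^{\mathrm T}(\xi-b)}d\pi_V$ vanishes at the origin together with its gradient. Its Hessian is at most $I$ by (G3). Hence

$$\int e^{s^{\mathrm T}(\xi-b)}\,d\pi_V\le e^{|s|^2/2}\quad\text{for all } s.\tag{5}$$

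**(a)** This follows from (5) and Markov's inequality.

**(b)** Take $s=b(V')-b$. By Jensen's inequality on $V'$, the left side of (5) is at least $\pi_V(V')e^{|s|^2}$.

**(c)** The density of $\gamma$ is at most $(2\pi)^{-n/2}$, so any ball of radius $\sqrt n/2$ has measure at most $(e/4)^{n/2}\le e^{-n/6}$. Thus $|\xi-b|\ge\sqrt n/2$ with $\pi_V$-probability at least $1/2$. For each such $\xi$,

$$\gamma\{g\mid g^{\mathrm T}(\xi-b)\le-6\sigma\sqrt n\}\ge\Pr(Z\ge12\sigma)\ge4\beta .$$

By Fubini's theorem, the $\pi_V$-probability in (c) has mean at least $2\beta$ over $g$. Since it never exceeds 1, it is at least $\beta$ on a set of measure at least $\beta$.

**(d)** Apply (G4) to $p^{\mathrm T}b_i$ and $\sqrt A\,W_i$, where $W$ is a Brownian motion. This gives $\mathbb E\max_ip^{\mathrm T}b_i\le\sqrt{At}$. As $b_0=0$, it follows that $\mathbb E\max_i|p^{\mathrm T}b_i|\le2\sqrt{At}$. Now apply Markov's inequality. □

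### 3.2 The resisting oracle on the ball

The strategy consists of $E$ epochs of $T$ rounds each. Put $\alpha:=10^{-7}$ and $\Lambda:=\ln(2Kn)+E$.

**Assumption 3** The positive integers $T$ and $E$ satisfy $T\le\alpha n$ and $\Lambda\sqrt T\le\alpha n$.

We define

$$\sigma:=\sqrt{\alpha n/T},\qquad u:=\sigma\sqrt n,\qquad\beta:=e^{-144\sigma^2},$$

$$\eta:=\frac1{2^{E+1}KTE},\qquad r:=\sqrt{12\Lambda+576\sigma^2},\qquad\theta_k:=u\sum_{j=k}^{E-1}4^{-j}.$$

Assumption 3 gives $1\le\sigma\le\sqrt{\alpha n}$, $12\Lambda\le u/2$ and $576\sigma^2\le u/2$. Hence $r^2\le u\le n$, and

$$e^{-u^2/(2r^2)}\le e^{-r^2/4}=\beta e^{-3\Lambda},\qquad\eta\ge e^{-2\Lambda},\qquad\max\{4K,\,2KTE\}\le e^{\Lambda}.\tag{6}$$

The algorithm works in scaled coordinates, which we normalize afterwards. Epoch $k$ has a base point $a_k$ and a level $\theta_k$. It determines a displacement $\xi_k$ of the base point, and $V_t$ is the set of candidates for $\xi_k$ after $t$ of its rounds. The pool is now a set of slopes.

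**Algorithm RB (Resisting Strategy on the Ball)**

The input is the sequence of batches. The output consists of affine pieces $\ell_x$ and the final point $a_E$.

**Step 0.** Set $\mathcal P:=\Re^n$, $a_0:=0$, $k:=0$.

**Step 1.** *New epoch.* Let $V_0$ be the set of all $\xi$ such that

$$|g^{\mathrm T}\xi|\le2^{k-j-1}u\quad\text{and}\quad|(p-g)^{\mathrm T}\xi|\le u\tag{7}$$

for every epoch $j<k$, every pivot $g$ of that epoch, and every slope $p$ chosen in the same round as $g$. Set $b_0:=b(V_0)=0$ and $t:=1$.

**Step 2.** *Caps.* Receive the next batch $X$. For each $x\in X$, choose a Borel set $C_x\subseteq\mathcal P$ with $\gamma(C_x)=\eta$ such that

$$p^{\mathrm T}(x-a_k)\ge\max\{0,\ q^{\mathrm T}(x-a_k)\}\quad\text{for all } p\in C_x,\ q\in\mathcal P\setminus C_x.\tag{8}$$

**Step 3.** *Pivot.* Choose $g$ such that $|g|\le2\sqrt n$, $\operatorname{dist}(g,C_x)<r$ for all $x\in X$, and

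$$\pi_{V_{t-1}}\{\xi\mid g^{\mathrm T}(\xi-b_{t-1})\le-6u\}\ge\beta.\tag{9}$$

**Step 4.** *Pieces.* For each $x\in X$, choose a slope $p_x\in C_x$ with $|p_x-g|<r$, and set

$$\ell_x(y):=\theta_k+p_x^{\mathrm T}(y-a_k).$$

**Step 5.** *Updating Rule.* Set

$$V_t:=\{\xi\in V_{t-1}\mid p_x^{\mathrm T}\xi\le-4u\text{ for all }x\in X\},\qquad b_t:=b(V_t).$$

Remove from $\mathcal P$ all caps $C_x$, $x\in X$, and all $p$ with $|p^{\mathrm T}b_t|>u$. If $t<T$, set $t:=t+1$ and go to **Step 2**.

**Step 6.** *Termination Rule.* Set $\xi_k:=b_T$, $a_{k+1}:=a_k+4^{-k}\xi_k$, and $k:=k+1$. If $k=E$, stop. Otherwise go to **Step 1**.

The second removal in Step 5 is what saves the logarithmic factor. The method can steer the caps toward the known part $b_t$ of the displacement, but no slope left in the pool is large in that direction. We bound $\gamma(V_0)$ by a product over slabs, a device familiar from vector balancing [8].

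**Lemma 3.2** *Under Assumption 3, Algorithm RB is well defined. In every epoch,*

$$\gamma(V_0)\ge e^{-3T},\qquad\gamma(V_t)\ge e^{-145\sigma^2}\gamma(V_{t-1})\quad(1\le t\le T).\tag{10}$$

**Proof.** We argue by induction along the run. As long as (10) holds, we have $\gamma(V_t)\ge e^{-148\alpha n}\ge e^{-n/100}$. By Lemma 3.1(b), the means within one epoch then satisfy

$$|b_i-b_j|^2\le290\sigma^2|i-j|.\tag{11}$$

*Step 1.* Epoch $k-i$ has $T$ pivots, each of length at most $2\sqrt n$. The slab that such a pivot defines in (7) has measure at least $\Pr(|Z|\le2^{i-2})$. Since

$$\prod_{i\ge1}\Pr(|Z|\le2^{i-2})>0.24>e^{-2},$$

the intersection of all pivot slabs has measure at least $e^{-2T}$ by (G2).

There are at most $KTE$ slabs of the second kind in (7). By (6), each excludes measure at most $2e^{-3\Lambda}$, so their intersection has measure at least $1/2$. Applying (G2) once more gives $\gamma(V_0)\ge\frac12e^{-2T}\ge e^{-3T}$.

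*Step 2.* Let $S$ be the set of all $p$ with $|p^{\mathrm T}b|\le u$ for every mean $b$ computed so far, in any epoch. The pool is $S$ minus the earlier caps. We have

$$4\sqrt{290\sigma^2T}=4\sqrt{290\alpha n}\le u .$$

So by (11) and Lemma 3.1(d), the conditions from one epoch define a symmetric convex set of measure at least $1/2$. By (G2), $\gamma(S)\ge2^{-E}$.

By symmetry, the part of $S$ where $p^{\mathrm T}(x-a_k)\ge0$ has measure at least $2^{-E-1}=KTE\eta$. At most $K(TE-1)$ caps have been removed, so the pool retains measure at least $\eta$ of this part. We take for $C_x$ a subset of the pool of measure $\eta$ on which $p^{\mathrm T}(x-a_k)$ is largest. Ties can be split because $\gamma$ has no atoms. Then (8) holds.

*Step 3.* By Lemma 3.1(c), condition (9) holds on a set of measure at least $\beta$. By (G1) and (6), the vectors at distance at least $r$ from some cap have measure at most

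$$Ke^{-r^2/4}/\eta\le K\beta e^{-\Lambda}\le\beta/4 .$$

The vectors longer than $2\sqrt n$ have measure at most $e^{-n/2}\le\beta/4$. So a pivot exists.

*Step 5.* For $x\in X$, write

$$p_x^{\mathrm T}\xi=p_x^{\mathrm T}b_{t-1}+g^{\mathrm T}(\xi-b_{t-1})+(p_x-g)^{\mathrm T}(\xi-b_{t-1}).$$

The first term is at most $u$, because $p_x\in S$. Now draw $\xi$ from $\pi_{V_{t-1}}$. By (9), the second term is at most $-6u$ with probability at least $\beta$. By Lemma 3.1(a) and (6), the third term exceeds $u$ for some $x\in X$ with probability at most $K\beta e^{-3\Lambda}\le\beta/4$. Hence $\pi_{V_{t-1}}(V_t)\ge\beta/2\ge e^{-145\sigma^2}$, which completes the induction. □

**Proposition 3.3** *Under Assumption 3, there is a resisting strategy on the Euclidean ball of length $ET$ and depth $4^{-E}\sqrt{\alpha/T}$.*

**Proof.** Let $\ell$ be the piece assigned to a query $x$ in epoch $k$, and let $p$ be its slope. By (8), $\ell(x)\ge\theta_k\ge0$.

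Let $\ell'$ be a piece from a later round, with slope $q$, in epoch $k'\ge k$. The slope $q$ was in the pool when $x$ was received, and it is not in $C_x$. So $q^{\mathrm T}(x-a_k)\le p^{\mathrm T}(x-a_k)$ by (8). By Step 5, $|q^{\mathrm T}\xi_j|\le u$ for $j<k'$. Therefore

$$
\begin{aligned}
\ell'(x)&=\theta_{k'}+q^{\mathrm T}(x-a_k)-\sum_{j=k}^{k'-1}4^{-j}q^{\mathrm T}\xi_j\\
&\le\theta_k+p^{\mathrm T}(x-a_k)=\ell(x).
\end{aligned}
$$

This is (1).

The vector $\xi_k$ lies in every set $V_t$ of epoch $k$, so $p^{\mathrm T}\xi_k\le-4u$. For $j>k$, the vector $\xi_j$ lies in the initial set of epoch $j$, so (7) gives $p^{\mathrm T}\xi_j\le2^{j-k}u$. Since $\theta_k\le\frac43u4^{-k}$, we obtain

$$
\begin{aligned}
\ell(a_E)&=\theta_k+\sum_{j=k}^{E-1}4^{-j}p^{\mathrm T}\xi_j\\
&\le u4^{-k}\Big(\frac43-4+\sum_{i\ge1}2^{-i}\Big)\le-4^{1-E}u .
\end{aligned}
$$

It remains to normalize. Every slope has length at most $2\sqrt n+r\le3\sqrt n$. By (11), $|\xi_k|\le\sqrt{290\alpha n}$, so $|a_E|\le\sqrt n$. We pass each query $x$ to Algorithm RB as $\sqrt n\,x$, use the pieces $\phi(y):=\ell(\sqrt n\,y)/(3n)$, and set $x^*:=a_E/\sqrt n$. The pieces are 1-Lipschitz, $x^*\in G$, and the depth is

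$$\frac{4^{1-E}u}{3n}\ge\frac{4^{-E}\sigma}{\sqrt n}=4^{-E}\sqrt{\alpha/T}.\qquad\square$$

### 3.3 The exact order of complexity

For $d\ge1$ and $\epsilon\in(0,1)$, let

$$\mathcal N(d,\epsilon):=\min\Big\{\frac1{\epsilon^2},\ d\ln\Big(2+\frac1{d\epsilon^2}\Big)\Big\}.$$

**Theorem 3.4** *Let $G$ be the Euclidean unit ball. There is an absolute constant $c>0$ such that, whenever $\ln(2Kn)\le cn$ and $0<\epsilon\le c$,*

$$N(G,K,\epsilon)\ge c\,\mathcal N(d,\epsilon),\qquad\text{where}\quad d:=\min\Big\{n,\ \frac{n^2}{\ln^2(2Kn)}\Big\}.$$

*The bound remains valid if $\theta^*$ is known, if the output may be infeasible, and if the oracle reveals $f$ on the ball of radius $\epsilon^3/8$ about each query.*

**Proof.** Put $T_0:=\lfloor\alpha^2d/9\rfloor$ and $E_0:=\lceil\ln(2Kn)\rceil$. If $c$ is small, then $d$ is large, so $T_0\ge1$ and $T_0$ has the same order as $d$. Assumption 3 holds for all $T\le T_0$ and $E\le E_0$.

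We claim that, for an absolute constant $C_0\ge1$, there is a strategy of length $ET$ and depth $e^{-C_0E}/\sqrt T$ for all $T\le T_0$ and all $E\ge1$. For $E\le E_0$ this is Proposition 3.3. For $E>E_0$, apply Lemma 2.2 to $j=\lceil E/E_0\rceil\le2E/E_0$ copies of the strategy with $E_0$ epochs. Since $T\le n\le e^{E_0}$, the depth $\delta$ of that strategy satisfies $\delta^2/64\ge e^{-CE_0}$. The composite strategy therefore has depth at least $e^{-2CE}$, which proves the claim.

Let $M:=e^{-2C_0}/(4\epsilon^2)$. For small $c$ we have $M\ge1$. We choose $T$ and $E$ as follows.

* If $M\le T_0$, take $T=\lfloor M\rfloor$ and $E=1$. Then $ET$ is at least a constant times $\epsilon^{-2}$.
* If $M>T_0$, take $T=T_0$ and $E=\lfloor C_0^{-1}\ln(1/(2\epsilon\sqrt{T_0}))\rfloor\ge1$. Then $ET$ is at least a constant times $d\ln(2+1/(d\epsilon^2))$.

In both cases the depth is at least $2\epsilon$, and $ET\le\epsilon^{-2}$. Lemma 2.1 applies with $\rho\ge\epsilon^3/8$ and shows that $ET$ rounds are needed. □

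For $K\le e^{\sqrt n}$, this bound is attained by methods that use one point per round.

**Theorem 3.5** *Let $G$ be the Euclidean unit ball. There are absolute constants $c,C,n_0>0$ such that, for all $n\ge n_0$, $1\le K\le e^{\sqrt n}$ and $0<\epsilon\le c$,*

$$c\,\mathcal N(n,\epsilon)\ \le\ N(G,K,\epsilon)\ \le\ N(G,1,\epsilon)\ \le\ C\,\mathcal N(n,\epsilon).$$

**Proof.** For large $n$ we have $\ln(2Kn)\le2\sqrt n$. Hence $d\ge n/4$ in Theorem 3.4, which gives the first inequality. The second is clear.

The third concerns only sequential methods, and we include its proof to keep the paper self-contained. The subgradient method needs $O(\epsilon^{-2})$ steps [16], which suffices when $n\epsilon^2\ge1$.

When $n\epsilon^2<1$, we use the center of gravity method with the Gaussian measure $\nu$ of mean zero and covariance $I/n$. Start with $Q_0=\Re^n$, and let $x_t$ be the mean of $\nu$ conditioned on $Q_{t-1}$. If $x_t\in G$, query it and let $h_t$ be the normalized gradient, stopping if the gradient vanishes. Otherwise let $h_t=x_t/|x_t|$. Put

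$$Q_t:=\{x\in Q_{t-1}\mid h_t^{\mathrm T}(x-x_t)\le0\}.$$

A half-space bounded by a hyperplane through the mean of a log-concave density has probability at most $1-1/e$; see [13]. Hence $\nu(Q_t)\le0.64^t$.

Suppose that none of the points queried in the first $t$ steps is $\epsilon$-optimal. Let $z$ be $1-\epsilon/2$ times an optimal solution. For both kinds of step, $h_i^{\mathrm T}(z-x_i)\le-\epsilon/2$. Thus $Q_t\supseteq z+D$, where

$$D:=\{y\mid|h_i^{\mathrm T}y|\le\epsilon/2,\ i\le t\}.$$

Since $D$ is symmetric and $|z|\le1$, we have $\nu(z+D)\ge e^{-n/2}\nu(D)$. Let $\nu'$ be the centered Gaussian measure with covariance $(\epsilon/4)^2I$. Comparing densities gives $\nu\ge(\epsilon\sqrt n/4)^n\nu'$, and (G2) gives $\nu'(D)\ge0.95^t$. Therefore

$$0.64^t\ge e^{-n/2}(\epsilon\sqrt n/4)^n\,0.95^t,$$

and so $t\le Cn\ln(2+1/(n\epsilon^2))$. The method outputs the best point queried. □

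## 4 Consequences and conclusions

In the following corollaries $n$ is larger than an absolute constant. The first removes Assumption 1.

**Corollary 4.1** *Let the feasible set of (P) be any known compact convex set with nonempty interior. Let $K\le e^{\sqrt n}$ and $\epsilon\le n^{-2}$. A deterministic $K$-parallel method needs $cn\ln\frac1\epsilon$ rounds, in the worst case, to find an $\epsilon$-optimal point for smooth convex objectives that vary by at most 1 on this set.*

**Proof.** By John's theorem, after an affine change of variables the set contains the unit ball and lies in the ball of radius $n$. Apply Theorem 3.4 with accuracy $2n\epsilon$, allowing outputs outside the unit ball, and divide the hard function by $2n$. The resulting bound has order $n\ln(2+1/(4n^3\epsilon^2))$, and $n^3\le\epsilon^{-3/2}$. □

The center of gravity method attains this order with one query per round [16].

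We now return to line searches. Say that an iteration has *type $(K,k)$* if it selects at most $K$ affine subspaces of dimension at most $k$, and receives $f$ and all its derivatives at every feasible point of these subspaces.

**Corollary 4.2** *Consider (P) with the single constraint $|x|^2-1\le0$, under Assumption 2. Let $\epsilon\le c$ and $\ln K+5k\ln\frac1\epsilon\le\sqrt n$. A deterministic method with iterations of type $(K,k)$ needs $c\,\mathcal N(n,\epsilon)$ iterations, in the worst case, to find an $\epsilon$-optimal point, even if $\theta^*$ is known.*

**Proof.** Let $\rho=\epsilon^3/8$. The feasible part of each subspace has a $\rho/2$-net of at most $(1+4/\rho)^k\le\epsilon^{-5k}$ points. The balls of radius $\rho$ about these points cover a neighborhood of that part. So one iteration can be simulated by one round of at most $e^{\sqrt n}$ queries to the oracle of Theorem 3.4. □

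A Newton step of the Iri-Imai method, including its exact line search, is an iteration of type $(1,1)$. The same is true of the Newton steps in Algorithms VE and VEA of [11], for any deterministic rule that ends the inner loops and updates the estimate of $\theta^*$. For $e^{-\sqrt n/5}\le\epsilon\le1/n$, these methods therefore need $cn\ln\frac1\epsilon$ steps on some smooth problem with $m=1$. Hence the dimension-free bound of [21] cannot be extended to all smooth convex programs by any deterministic modification covered by Corollary 4.2.

A bound on the second derivatives does not make parallel evaluations useful either, during the first $cn$ rounds.

**Corollary 4.3** *Let $K\le e^{\sqrt n}$ and $1\le T\le cn$. For every deterministic $K$-parallel method with $T$ rounds on the Euclidean unit ball, there is a convex $f$ with 1-Lipschitz gradient such that $f(\hat x)-\theta^*\ge c/T^2$.*

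**Proof.** Proposition 3.3 with $E=1$ gives a strategy of length $T+1$ and depth $\delta=\frac14\sqrt{\alpha/(T+1)}$. Apply Lemma 2.1(b), with the function and all oracle answers multiplied by $\rho$. The error exceeds $\rho\delta/2=\alpha/(512(T+1)^2)$. □

The sequential accelerated gradient method attains the rate $O(T^{-2})$; see [17].

Finally, a short random seed does not help.

**Corollary 4.4** *In the setting of Theorem 3.5, suppose that a randomized $K$-parallel method uses at most $b$ random bits in total, where $2^bK\le e^{\sqrt n}$. If it finds an $\epsilon$-optimal point within $T$ rounds with positive probability for every $f$, then $T+1\ge c\,\mathcal N(n,\epsilon)$.*

**Proof.** Run all $2^b$ seeds side by side, evaluate their outputs in one more round, and return the best. This is a deterministic $2^bK$-parallel method. □

To summarize, with polynomially many evaluations per round and up to logarithmic factors, the numbers of rounds compare as follows.

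| Setting | Previous lower bound | Deterministic complexity (this paper) | Known randomized upper bound |
|---|---|---|---|
| Cube, fixed $\epsilon\le1/8$ | $n^{1/3}$ [15] | $n$ | $n^{1/3}$ [5] |
| Ball, $\epsilon=n^{-1/2}$ | $n^{1/2}$ [3] | $n$ | $n^{2/3}$ [3] |

Our pieces depend on the points actually queried. This is why the argument does not apply to general randomized methods, and the table shows that no argument could give the same bounds for them.

Two questions remain open. On the cube at fixed accuracy, we do not know whether the factor $\ln(2Kn)$ in Theorem 2.4 is needed. On the ball, we do not know whether Theorem 3.4 is sharp when $\ln K$ is much larger than $\sqrt n$. The same scale $e^{\Theta(\sqrt n)}$ occurs in Matoušek's lower bound for weak $\epsilon$-nets [14], and it would be interesting to know whether deterministic speedups begin there.
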